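# A Sharp Threshold for Policy Learning with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning treatment policies from observational data typically require nuisance functions to be estimated quickly. This includes the recent $1/n$-type rates for policies that may abstain in return for a small bonus $p$. We show that with abstention no such rate condition is needed, and we identify what is needed instead. We study general causal models that leave the covariate distribution unrestricted. For each such model and each VC class of policies there is a *critical bonus* $p^\star$, given by an explicit shattering formula. Above $p^\star$, the minimax regret is $O(\log n/n)$ at every treatment cost. Below it, there is a cost at which the regret does not vanish. For arbitrary classes of binary policies, we show that learnability at any rate, however slow, implies regret $O(\log^2 n/n)$ under every positive bonus. The number $p^\star$ is also the limiting minimax error for estimating average treatment effects. This yields a necessary and sufficient condition for uniformly consistent effect estimation, which can hold when neither the propensity nor the outcome regression is learnable. We also compute the threshold under hidden confounding, and obtain faster rates without abstention under margin conditions.

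## 1 Introduction

Treatment rules in medicine and public policy are often learned from records in which treatment was not randomized. The learner must then correct for confounding, and the usual guarantees are only as good as that correction. The $1/\sqrt n$ regret bound of Athey and Wager (2021), for example, requires the product of the propensity and outcome-regression errors to be of smaller order than $1/\sqrt n$. With many covariates, this requirement can easily fail.

Sawarni, Jin, Whitehouse and Syrgkanis (2025) allow a policy to *abstain* on a unit and collect the value of a random guess plus a bonus $p$. Against a class of VC dimension $d$, they obtain regret of order $d\log n/(pn)$ when propensities are known. When propensities are unknown, their bound has an additional term $\mathrm{err}^2/p$, where $\mathrm{err}$ bounds the product of the nuisance errors. Their fast rate thus rests on the same kind of rate condition. This leaves a basic question: from which observational data can an abstaining policy be learned, and how fast?

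In this work, we answer the question for models that place no restriction on the covariate distribution. Our contributions, by section, are the following.

1. In Section 3.1, we convert any estimator of average treatment effects into an abstaining policy, for any finite number of treatments (Theorem 1). If the estimator is uniformly consistent, the regret is $O(\log n/n)$. The speed of the estimator affects only the dependence on $p$, and our dependence is optimal up to a logarithm.
2. In Section 3.2, we prove our main result (Theorem 4). The minimax regret is $O(\log n/n)$ above an explicit critical bonus $p^\star$, and is bounded away from zero below it. The same number is the limiting minimax error of effect estimation (Theorem 5).
3. In Section 3.3, we remove the VC assumption. For every class of binary policies, ordinary learnability at all treatment costs is equivalent to regret $O(\log^2 n/n)$ under every positive bonus (Corollary 7).
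4. In Section 4, we characterize the propensity and outcome classes for which $p^\star=0$ (Theorem 8), compute $p^\star$ in two standard models (Proposition 9), and derive fast rates that involve no bonus (Corollary 10).

**Related work on abstention.** The reject option is due to Chow (1970). Bousquet and Zhivotovskiy (2021) showed that abstaining where two good classifiers disagree gives fast agnostic rates, and Sawarni et al. (2025) brought this idea to policy learning. Our policies also abstain on disagreements. Ghoummaid and Shalit (2024) study deferral under hidden confounding, and Fuentes-Vicente et al. (2026) study set-valued policies. Our algorithm uses pairwise comparisons, as in the tournaments of Lugosi and Mendelson (2020). It then plays an equilibrium of an optimistic comparison matrix, a device used for dueling bandits by Saha and Krishnamurthy (2022).

**Policy learning and effect estimation.** Kitagawa and Tetenov (2018) obtain fast rates under margin and realizability conditions, and Kallus and Zhou (2018) treat hidden confounding. Robins and Ritov (1997) showed that unconfoundedness and overlap alone do not allow uniformly consistent effect estimation. Our lower bound uses their mixture construction, and our upper bound shows that constructions of this type are the only obstruction. Cai et al. (2025) characterize identification of treatment effects, a weaker property than uniform estimability. The lower bounds of Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) concern fixed nuisance estimates, whose errors may concentrate on a small region. They do not apply here, because we refit on each region of interest.

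Theorem 8 involves the mutual fat-shattering dimension of Hu and Peale (2023). They use it to characterize realizable multiaccuracy, which Kim et al. (2022) connect to propensity weighting. Our covering lemma adapts the disambiguation argument of Alon et al. (2021) to multi-symbol shattering, a notion studied by Daniely et al. (2015).

## 2 Notation and Preliminaries

Each unit has covariates $X\in\mathcal X$ and potential outcomes $Y(a)\in[0,1]$ for $a\in\{0,\dots,K-1\}$. Write $g_o(a,x)=\mathbb E[Y(a)\mid X=x]$. The learner observes $n$ i.i.d. copies of $(X,W)$. Here $W$ is everything else recorded about the unit, such as the pair $(D,Y)$ of treatment and outcome.

We take $n$ even, and $\lesssim$ hides absolute constants. Suprema and selections are assumed measurable, as is customary.

**Policies.** A policy is a map $\pi:\mathcal X\to\{0,\dots,K-1\}$, and $\Pi$ is the benchmark class. Write $\rho(\pi,\pi')=P(\pi(X)\ne\pi'(X))$. Except in Section 3.3, we assume the following.

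**Assumption 1 (Policy class).** $\Pi$ has Natarajan dimension $1\le d<\infty$. For $K=2$, this is the VC dimension.

We use only the consequence that $\Pi$ has at most $(mK^2)^d$ restrictions to any $m$ points (Natarajan, 1989).

For $a\ne b$, an *$(a,b)$-cell* is a set $A=\{x:\pi(x)=a,\ \pi'(x)=b\}$ with $\pi,\pi'\in\Pi$. Its *effect* is
$$\psi_A=\mathbb E[g_o(a,X)-g_o(b,X)\mid X\in A].$$

**Policy value.** Treatments have known costs $c\in[0,4]^K$. The upper limit only serves to let a treatment be priced out. The value of a policy is $V(\pi)=\mathbb E[g_o(\pi(X),X)-c_{\pi(X)}]$.

An *abstaining policy* $\tilde\pi$ assigns to each $x$ a possibly random pair $(a,b)$. If $a=b$, it prescribes that treatment. Otherwise it defers the choice between the two. For a bonus $p\in[0,1]$, its reward is
$$\tfrac12\big(g_o(a,x)-c_a\big)+\tfrac12\big(g_o(b,x)-c_b\big)+p\,\mathbf 1\{a\ne b\}.$$
Let $V^{(p)}(\tilde\pi)$ be the mean reward, and let
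$$\mathrm{Reg}^{(p)}(\tilde\pi)=\sup_{\pi\in\Pi}V(\pi)-V^{(p)}(\tilde\pi).$$
For $K=2$ and $c=0$, this is the abstaining regret of Sawarni et al. (2025). For $p=0$, it is the ordinary regret of a randomized policy.

**Causal models.** From Section 3.2 onward, we assume the following.

**Assumption 2 (Causal model).** $W$ takes values in a finite set $\mathcal W$. We are given a compact metric space $\Theta$, continuous maps $\theta\mapsto Q_\theta$ (a law on $\mathcal W$) and $\theta\mapsto g(a,\theta)\in[0,1]$, and an arbitrary nonempty class $\mathcal H$ of measurable maps $\mathcal X\to\Theta$. The law of $X$ is arbitrary, and for some unknown $h_o\in\mathcal H$,
$$W\mid X=x\ \sim\ Q_{h_o(x)},\qquad g_o(a,x)=g(a,h_o(x)).$$

Under unconfoundedness with binary outcomes, $\theta$ lists the propensities and outcome means, and $\mathcal H$ is the nuisance class. If a model restricts only these functions, outcomes in $[0,1]$ reduce to binary ones by replacing $Y$ with a Bernoulli$(Y)$ draw. Discrete instruments and sensitivity models also fit. We do not assume that $Q_\theta$ identifies $g(\cdot,\theta)$.

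Write $\tau_{ab}(\theta)=g(a,\theta)-g(b,\theta)$. For a distribution $\nu$ on $\Theta$, let $Q_\nu$, $g(a,\nu)$ and $\tau_{ab}(\nu)$ denote averages over $\theta\sim\nu$. The minimax regret is
$$R_n(p)=\Big(\sup_{c}\ \inf_{\text{learners}}\ \sup_{P_X,\,h_o}\ \mathbb E\,\mathrm{Reg}^{(p)}\Big)_+ ,$$
where learners may output any abstaining policy.

## 3 The Critical Bonus

### 3.1 From Effect Estimates to Abstaining Policies

Algorithm 1 compares each pair of policies using only the units on which they disagree. Any nuisance functions are refit on those units. When a function of policies is evaluated at a distribution $\mu$, we mean its average over independent draws from $\mu$.

> **Algorithm 1: Abstention by Pairwise Comparison**
>
> 1. **Input:** sample, class $\Pi$, costs $c$, bonus $p$, level $s\in[0,p)$, effect estimators $T^{ab}$.
> 2. **Split** the sample into halves $\mathcal D_1,\mathcal D_2$ of size $N=n/2$. Let $P_N$ and $\hat\rho$ be the empirical versions of $P$ and $\rho$ on $\mathcal D_2$.
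> 3. **Cover:** let $\Pi_0\subseteq\Pi$ contain one policy for each restriction of $\Pi$ to the covariates in $\mathcal D_1$.
> 4. **Compare:** for each unordered pair $\pi,\pi'\in\Pi_0$ and each $a\ne b$, run $T^{ab}$ on the units of $\mathcal D_2$ in $A=\{\pi=a,\pi'=b\}$ to get $\hat\psi_A$. Set
> $$\hat\Delta(\pi,\pi')=-\hat\Delta(\pi',\pi)=\textstyle\sum_{a\ne b}P_N(A)\,(\hat\psi_A-c_a+c_b).$$
> 5. **Equilibrium:** with $U=\hat\Delta+\frac{s+p}{2}\hat\rho$, find a distribution $\mu$ on $\Pi_0$ such that $U(\pi,\mu)\le U(\mu,\mu)$ for all $\pi\in\Pi_0$.
> 6. **Return** the policy $\tilde\pi$ that draws $\pi,\pi'\sim\mu$ independently and plays $(\pi(x),\pi'(x))$.

Step 5 is feasible because every finite symmetric game has a symmetric equilibrium (Nash, 1951). Fix $\delta\in(0,1)$ and put
$$\ell=2d\log(nK^2)+\log(8K^2/\delta).$$

**Theorem 1.** *Suppose that for every $(a,b)$-cell $A$ of positive mass and every $1\le m\le n$, the estimator $T^{ab}$, run on $m$ draws from $P(\cdot\mid X\in A)$, is within $r_m$ of $\psi_A$ with probability at least $1-e^{-\ell}$. Then, with probability at least $1-\delta$,*
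$$\mathrm{Reg}^{(p)}(\tilde\pi)\lesssim\frac{K^2}{n}\Big(\frac{\ell}{p-s}+\max_{m\le n}\,m\,(r_m-s)_+\Big).$$

The proofs for this subsection are in Appendix A. The idea is that a cell holding $m$ units has mass about $m/n$. It contributes an error of about $r_m\,m/n$ to a comparison, while abstaining on it earns about $p\,m/n$. Only cells with $r_m>p$ do any harm. For a consistent estimator, those cells hold few units.

**Corollary 2.** *Suppose instead that on every cell the error is at most $\varepsilon_m$ with probability at least $3/4$. Run Algorithm 1 with $s=p/2$ and with medians of independent runs of the estimators. Then, with probability at least $1-\delta$,*
$$\mathrm{Reg}^{(p)}(\tilde\pi)\lesssim\frac{K^2\ell}{n}\Big(\frac1p+\sup_m\,m\,(\varepsilon_m-p/2)_+\Big).$$
*The supremum is finite whenever $\varepsilon_m\to0$. If $\varepsilon_m=O(m^{-\beta})$ with $0<\beta\le1/2$, the bound is $O(K^2\ell\,p^{1-1/\beta}/n)$.*

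Under unconfoundedness and strict overlap, the doubly robust estimator has $\varepsilon_m=O(m^{-\beta})$ if the product of its two $L^2$ nuisance errors has that order, uniformly over cells. The uniformity is an extra requirement, which distribution-free regression bounds satisfy. For example, a Lipschitz propensity on $[0,1]^q$ gives $\beta=1/(q+2)$ with no assumption on the outcome regression (Györfi et al., 2002, Chapter 4). In that case the conditional effect itself need not be estimable.

With a product error of order $n^{-\beta}$, the bound of Sawarni et al. (2025) decays as $n^{-2\beta}$. Ours decays as $\log n/n$, and the algorithm does not need to know the error. The dependence on $p$ and $d$ cannot be improved in general.

**Proposition 3.** *Let $0<\beta\le1/2$, $0<p\le1/32$ and $n\ge dp^{-1/\beta}$. There are a class of VC dimension $d$ and a model admitting estimators with $\varepsilon_m\le8m^{-\beta}$, in which every learner has worst-case expected regret $\gtrsim dp^{1-1/\beta}/n$ at zero cost.*

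### 3.2 A Sharp Threshold

We now determine how large a bonus a given model requires.

**Definition (Critical bonus).** Fix $a\ne b$. Finite sets $F,F'\subseteq\Theta$ are *$(k,\gamma)$-shattered* if one $(a,b)$-cell contains points $x_1,\dots,x_k$, not necessarily distinct, with the following property. For each $\sigma\in F^k\cup(F')^k$, some $h\in\mathcal H$ has $\mathrm{dist}(h(x_i),\sigma_i)\le\gamma$ for all $i$.

Finitely supported distributions $\nu,\nu'$ on $\Theta$ are *confusable* for $(a,b)$ if $Q_\nu=Q_{\nu'}$ and their supports are $(k,\gamma)$-shattered for all $k\ge1$ and $\gamma>0$. The *critical bonus* is
$$p^\star=\tfrac12\sup\big\{\tau_{ab}(\nu)-\tau_{ab}(\nu'):\ a\ne b,\ \ \nu,\nu'\text{ confusable for }(a,b)\big\}.$$

The *confounding dimension* $\mathrm{cdim}(s,\gamma)$ is the supremum of those $k$ for which, for some $a\ne b$, there are $\nu,\nu'$ with $(k,\gamma)$-shattered supports and
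$$\|Q_\nu-Q_{\nu'}\|_1\le\gamma,\qquad \tau_{ab}(\nu)-\tau_{ab}(\nu')\ge2s.\tag{1}$$
Empty suprema are zero.

If the model lets $\theta$ vary freely over many covariate values, a finite sample sees only the mixture $Q_\nu$. The observed covariate then acts as a hidden confounder. When $\nu$ and $\nu'$ are point masses, the definition captures ordinary failures of identification.

**Theorem 4 (Sharp threshold).** *Let Assumptions 1 and 2 hold.*

*(i) If $p>p^\star$, then $R_n(p)=O(\log n/n)$. More precisely, there exist $s\in(0,p)$ and $\gamma\in(0,1]$ with $k=\mathrm{cdim}(s,\gamma)<\infty$. For any such $s,\gamma$, some learner satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}^{(p)}\lesssim\frac{K^2\,(\ell+Bk\log^2n)}{\gamma^2\,(p-s)\,n}.\tag{2}$$
*Here $B$ depends only on $\Theta,Q,g,\gamma$ and $p-s$.*

*(ii) If $p<p^\star$, then $R_n(p)\ge(p^\star-p)^2/4$ for every $n$. Moreover, a single cost vector keeps the minimax regret bounded away from zero for all $n$.*

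The main step is to find the best accuracy with which effects can be estimated. Let
$$\mathrm{Err}_m=\max_{a\ne b}\ \inf_T\ \sup\ \mathbb E\,\big|T-\mathbb E[Y(a)-Y(b)]\big|.$$
Here $T$ uses $m$ observations, and the supremum is over $h_o\in\mathcal H$ and covariate laws concentrated on an $(a,b)$-cell. If $\Pi$ contains the constant policies, this is the minimax error for the average treatment effect.

**Theorem 5 (Limit of effect estimation).** *Under Assumption 2, $\mathrm{Err}_m\ge p^\star$ for every $m$, and $\mathrm{Err}_m\to p^\star$.*

Both theorems are proved in Appendix B. The difficulty is that $\mathcal H$ may be far too large to estimate $h_o$. We therefore cover *pairs* of hypotheses by a quasi-polynomial number of product sets, almost all of whose sides support no pair satisfying (1). For each product set, linear programming duality gives one moment condition, which plays the role of an influence function. Any two hypotheses that satisfy all these conditions have effects within about $2p^\star$ of each other.

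### 3.3 Arbitrary Policy Classes

Let $K=2$ and $\tau=\tau_{10}$, and drop Assumption 1. There is now a second obstruction: the benchmark may exploit variation in the effect that cannot be learned. Define
$$p^\dagger=\tfrac12\sup\{\tau(\theta)-\tau(\theta')\}.$$
The supremum is over pairs $\theta,\theta'$ such that, for all $k$ and $\gamma>0$, there are $k$ points shattered by $\Pi$ on which $\mathcal H$ realizes every pattern in $\{\theta,\theta'\}^k$ to within $\gamma$. For VC classes, $p^\dagger=0$.

**Theorem 6.** *Let $K=2$, let Assumption 2 hold, and let $\Pi$ be arbitrary. If $p>p^\star+2p^\dagger$, then $R_n(p)=O(\log^2n/n)$. If $p<\max\{p^\star,p^\dagger\}$, then $\inf_nR_n(p)>0$.*

The proof is in Appendix B.4. Since $R_n(0)\le R_n(p)+p$, we obtain the following.

**Corollary 7.** *In the setting of Theorem 6, the following are equivalent:*

*(a) $R_n(0)\to0$;*

*(b) $p^\star=p^\dagger=0$;*

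*(c) $R_n(p)=O(\log^2n/n)$ for every $p>0$.*

## 4 Applications

In Sections 4.1 and 4.2, $K=2$, $W=(D,Y)\in\{0,1\}^2$, and $\Pi$ is a VC class containing both constant policies. The propensity $e(x)=P(D=1\mid X=x)$ lies in $[\kappa,1-\kappa]$, where $0<\kappa\le1/2$. Proofs are in Appendix C.

### 4.1 Unknown Propensities: Beyond Double Robustness

Assume unconfoundedness. Take $\theta=(e,g_0,g_1)\in[\kappa,1-\kappa]\times[0,1]^2$ with the maximum metric, and let $\mathcal H=\mathcal E\times\mathcal G_0\times\mathcal G_1$ for arbitrary function classes.

A class *$\eta$-shatters* $x_1,\dots,x_k$ if there are levels $t_i$ such that, for each $\sigma\in\{\pm1\}^k$, some member $f$ has $\sigma_i(f(x_i)-t_i)\ge\eta$ for all $i$. Following Hu and Peale (2023), let $\mathrm{fat}(\eta)$ be the largest size of a set that is $\eta$-shattered both by $\mathcal E$ and by one of $\mathcal G_0,\mathcal G_1$.

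**Theorem 8.** *We have $p^\star=0$ if and only if $\mathrm{fat}(\eta)<\infty$ for all $\eta>0$. This condition is therefore necessary and sufficient for each of the following:*

- *uniformly consistent estimation of the average treatment effect;*
- *uniformly consistent policy learning at all costs;*
- *regret $O(\log n/n)$ at all costs under every positive bonus.*

*Moreover, for an absolute constant $C$, some learner satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}^{(p)}\lesssim\frac{\ell+\mathrm{fat}(\kappa p/6)\log^2n}{(\kappa p)^C\,n}.$$

Neither nuisance class has to be learnable. On $\mathcal X=\mathbb R^2$, let each propensity equal $1/2$ off some horizontal line, and let each outcome regression equal $1/2$ off some vertical line. The lines are unknown, and the functions are arbitrary on them. For $\kappa<1/2$, each class has infinite fat-shattering dimension at small scales, yet $\mathrm{fat}(\eta)\le1$.

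**Remark.** There are models with $p^\star=0$ in which $R_n(0)$ tends to zero arbitrarily slowly (Appendix C.1). Hence no rate can be promised at $p=p^\star$, and the speed-up in Corollary 7 can be arbitrarily large.

### 4.2 Robustness to Unmodeled and Hidden Confounding

Our first example assumes nothing about the nuisance functions. Our second is the sensitivity model of Tan (2006). There, for each $a$, the likelihood ratio between the laws of $Y(a)$ given $(X,D=1-a)$ and given $(X,D=a)$ lies in $[1/\Gamma,\Gamma]$.

**Proposition 9.** *(a) If $\mathcal X$ is infinite and only unconfoundedness and overlap are assumed, then*
$$p^\star=\frac{1-2\kappa}{2(1-\kappa)}.$$
*(b) In the sensitivity model with known $e(\cdot)$ and otherwise arbitrary outcomes,*
$$p^\star=\frac12\Big(1-\frac1\Gamma\Big).$$
*In both cases, the lower bound of Theorem 4(ii) holds at zero cost.*

Thus a bonus $p<1/2$ gives regret $O(\log n/n)$ under hidden confounding of any strength $\Gamma<1/(1-2p)$. For $\Gamma>1/(1-2p)$, no learner is uniformly consistent.

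### 4.3 Fast Rates Without a Bonus

Let $\mathrm{gap}(x)$ be the difference between the two largest values of $g_o(a,x)-c_a$.

**Corollary 10.** *Suppose $\Pi$ contains a Bayes-optimal policy. Run the learner of Corollary 2 with a suitable $p$, and resolve each abstention by a coin flip. For fixed $K$, the following hold with probability at least $1-\delta$.*

*(a) If $\mathrm{gap}(X)\ge t_0>0$ almost surely and $\varepsilon_m\to0$, the ordinary regret is $O(\ell/n)$.*

*(b) If $P(\mathrm{gap}(X)<t)=O(t^\alpha)$ and $\varepsilon_m=O(m^{-\beta})$, with $\alpha>0$ and $0<\beta\le1/2$, the ordinary regret is $O\big((\ell/n)^{(1+\alpha)/(\alpha+1/\beta)}\big)$.*

At $\beta=1/2$, this is the known-propensity exponent of Kitagawa and Tetenov (2018). The same argument applied to an abstaining regret of $n^{-2\beta}/p$ gives the exponent $2\beta(1+\alpha)/(2+\alpha)$, which stays below $2\beta$. Ours tends to $1$ as $\alpha\to\infty$, for every $\beta>0$.

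## 5 Conclusion

We showed that policy learning with abstention over a VC class has a sharp threshold, with regret $O(\log n/n)$ above it and no consistency below it. The threshold is combinatorial, and it equals the best attainable accuracy for average treatment effects.

Several questions remain open. Our lower bound chooses the treatment cost, and we do not determine the threshold at each fixed cost. For classes of infinite VC dimension, Theorem 6 locates the threshold only within a factor of three. Our constants are large, and our general estimator is not computationally efficient. Finally, it would be useful to treat continuous treatments and models that restrict the covariate distribution.

## References

- Alon, N., Hanneke, S., Holzman, R., and Moran, S. (2021). A theory of PAC learnability of partial concept classes. *FOCS*.
- Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica*.
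- Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv preprint.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *JACM*.
- Bousquet, O. and Zhivotovskiy, N. (2021). Fast classification rates without standard margin assumptions. *Information and Inference*.
- Cai, Y., Kalavasis, A., Mamali, K., Mehrotra, A., and Zampetakis, M. (2025). What makes treatment effects identifiable? *COLT*.
- Chow, C. K. (1970). On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*.
- Daniely, A., Schapira, M., and Shahaf, G. (2015). Inapproximability of truthful mechanisms via generalizations of the VC dimension. *STOC*.
- Fuentes-Vicente, L., Even, M., Dormion, G., Chambaz, A., Shalit, U., and Josse, J. (2026). Set-valued policy learning. arXiv:2605.19830.
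- Ghoummaid, M. and Shalit, U. (2024). When to act and when to ask: policy learning with deferral under hidden confounding. *NeurIPS*.
- Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Hu, L. and Peale, C. (2023). Comparative learning: a sample complexity theory for two hypothesis classes. *ITCS*.
- Jin, J. and Syrgkanis, V. (2025). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *COLT*.
- Kallus, N. and Zhou, A. (2018). Confounding-robust policy improvement. *NeurIPS*.
- Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS*.
- Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*.
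- Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *JEMS*.
- Nash, J. (1951). Non-cooperative games. *Annals of Mathematics*.
- Natarajan, B. K. (1989). On learning sets and functions. *Machine Learning*.
- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.
- Saha, A. and Krishnamurthy, A. (2022). Efficient and optimal algorithms for contextual dueling bandits under realizability. *ALT*.
- Sawarni, A., Jin, J., Whitehouse, J., and Syrgkanis, V. (2025). Policy learning with abstention. arXiv:2510.19672.
- Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *JASA*.

## A Missing Proofs from Section 3.1

### A.1 Proof of Theorem 1

Put $M=\max_{m\le n}m(r_m-s)_+$, $\lambda=(s+p)/2$ and $\eta=(p-s)/12$. Then $\lambda-s=p-\lambda=6\eta$.

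*Concentration.* We use the $\varepsilon$-net theorem (Blumer et al., 1989). If a family of sets has at most $G$ traces on any $2N$ points and $N\ge8/\varepsilon$, then a sample of size $N$ meets every member of mass above $\varepsilon$, except with probability $2G\,2^{-\varepsilon N/2}$. Apply it to the sets $\{\pi\ne\pi'\}$, with $G=(nK^2)^{2d}$ and $\varepsilon=8\ell/N$. With probability at least $1-\delta/2$, each $\pi\in\Pi$ is within $\rho$-distance $8\ell/N$ of its representative. Hence
$$\sup_\Pi V\le\max_{\Pi_0}V+40\ell/N.\tag{3}$$

Condition on $\mathcal D_1$. The algorithm uses at most $K^2(nK^2)^{2d}$ cells. Given which units of $\mathcal D_2$ fall in a cell $A$, those units are i.i.d. from $P(\cdot\mid X\in A)$. By the hypothesis and Bernstein's inequality, with probability at least $1-3e^{-\ell}$,
$$P_N(A)\,|\hat\psi_A-\psi_A|\le sP_N(A)+\frac MN,$$
$$|P_N(A)-P(A)|\le\sqrt{\frac{2P(A)\ell}{N}}+\frac\ell N\le\eta P(A)+\frac{2\ell}{\eta N}.$$
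By a union bound, these hold for all the cells with probability at least $1-\delta/2$.

*Pairwise comparisons.* Let $\xi=2K^2\ell/(\eta N)$, fix $\pi,\pi'\in\Pi_0$, and sum over their cells. This gives $|\hat\rho-\rho|\le\eta\rho+\xi$. Since $|\psi_A-c_a+c_b|\le5$, it also gives
$$|V(\pi)-V(\pi')-\hat\Delta(\pi,\pi')|\le s\hat\rho+K^2M/N+5(\eta\rho+\xi).$$
Because $6\eta\le1$, we have $(\lambda-s)\hat\rho\ge6\eta\rho-(\eta\rho+\xi)$. Therefore
$$V(\pi)-V(\pi')\le U(\pi,\pi')+K^2M/N+6\xi,\qquad \lambda\hat\rho\le p\rho+\xi.\tag{4}$$

*Equilibrium.* Antisymmetry gives $\hat\Delta(\mu,\mu)=0$. So for every $\pi\in\Pi_0$,
$$U(\pi,\mu)\le U(\mu,\mu)=\lambda\hat\rho(\mu,\mu)\le p\rho(\mu,\mu)+\xi.$$
The output has value $V^{(p)}(\tilde\pi)=V(\mu)+p\rho(\mu,\mu)$. Averaging (4) over $\pi'\sim\mu$ yields
$$V(\pi)-V^{(p)}(\tilde\pi)\le K^2M/N+7\xi.$$
Combining this with (3) completes the proof. ∎

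### A.2 Proof of Corollary 2

Let $q=\lceil8\ell\rceil$. For $m<q$, output $0$ and take $r_m=1$. Otherwise, split the units into $q$ blocks of size $j=\lfloor m/q\rfloor$ and output the median of the block estimates. By Hoeffding's inequality, the error exceeds $\varepsilon_j$ with probability at most $e^{-q/8}\le e^{-\ell}$. Since $m\le2qj$,
$$M\le2q\Big(1+\sup_j\,j(\varepsilon_j-p/2)_+\Big).$$
Now apply Theorem 1. If $\varepsilon_j\le C_0j^{-\beta}$, only $j\le(2C_0/p)^{1/\beta}$ contribute, so the supremum is $O(p^{1-1/\beta})$. Finally, $1/p\le p^{1-1/\beta}$. ∎

### A.3 Proof of Proposition 3

Let $\mathcal X=\{0,\dots,d\}$, and let $\Pi$ consist of all policies that treat $x=0$. At $x=0$, set $Y(1)=1$ and $Y(0)=0$. At $x\ge1$, randomize treatment with probability $u=p^{1/\beta-2}/2$. Use Bernoulli outcomes with means $1/2$ under control and $1/2+8p\sigma_x$ under treatment, where $\sigma_x=\pm1$.

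Cells exclude $0$, so the estimate $0$ has error at most $8p$. The sample mean of $D(Y-1/2)/u$ has error at most $(um)^{-1/2}$ with probability $3/4$, by Chebyshev's inequality. Use the first estimate when $m\le p^{-1/\beta}$ and the second otherwise. This gives $\varepsilon_m\le8m^{-\beta}$.

Give each $x\ge1$ mass $w=p^{-1/\beta}/(1400n)$, and put the remaining mass on $0$. Two sample laws that differ in one sign have Kullback–Leibler divergence at most $nwu\,(16p)^2\cdot\frac{16}3\le\frac12$. Their total variation distance is therefore at most $1/2$.

At $x\ge1$, the right treatment, abstention and the wrong treatment have regrets $0$, $3p$ and $8p$. So the regrets of any action under the two signs are nonnegative and sum to at least $6p$. Regret at $x=0$ is also nonnegative. Averaging over $\sigma$ gives expected regret at least $3pwd/2$. ∎

## B Missing Proofs from Sections 3.2 and 3.3

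Throughout, $J=|\mathcal W|+2$.

### B.1 Three Lemmas

**Lemma 11.** *If $s>p^\star$, then $\mathrm{cdim}(s,\gamma)<\infty$ for all small enough $\gamma>0$.*

*Proof.* Suppose not. Then for every $j$ there is a pair $\nu_j,\nu_j'$ that has $(j,1/j)$-shattered supports and satisfies (1) with $\gamma=1/j$. Along a subsequence, $(a,b)$ is fixed. By Carathéodory's theorem, each measure can be replaced by one on at most $J$ of its atoms, with the same $Q$ and $\tau_{ab}$. Along a further subsequence, all atoms and weights converge. The limits satisfy $Q_\nu=Q_{\nu'}$ and $\tau_{ab}(\nu)-\tau_{ab}(\nu')\ge2s$.

Given $k$ and $\gamma$, choose $j\ge\max\{k,2/\gamma\}$ so that every atom is within $\gamma/2$ of its limit. The first $k$ points from stage $j$ show that the limiting supports are $(k,\gamma)$-shattered. So $\nu,\nu'$ are confusable, contradicting $s>p^\star$. ∎

Let $\Sigma$ be a finite alphabet and let $G\subseteq\Sigma$ be nonempty. A set of words $\mathcal C\subseteq\Sigma^m$ *$G$-shatters* a set $I$ of coordinates if its restriction to $I$ contains $G^I$. A *box* is a product $S_1\times\dots\times S_m$ of subsets of $\Sigma$, called its sides.

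**Lemma 12 (Covering).** *Let $\mathfrak F$ be a family of nonempty subsets of $\Sigma$, each of size at most $r$. Suppose that for no $G\in\mathfrak F$ does $\mathcal C$ $G$-shatter $k+1$ coordinates. Put $E=2rk|\mathfrak F|\log(m+1)$. Then $\mathcal C$ is covered by at most $(m+1)^E$ nonempty boxes. In each box, apart from at most $E$ exceptional sides, no side contains a member of $\mathfrak F$.*

*Proof.* Fix $G\in\mathfrak F$. For $\mathcal C'\subseteq\mathcal C$, let $\mathrm{sh}_i(\mathcal C')$ count the subsets of $\{i,\dots,m\}$ that $\mathcal C'$ $G$-shatters. The empty set counts exactly when $\mathcal C'\ne\emptyset$. We have $\mathrm{sh}_1(\mathcal C)\le(m+1)^k$.

Let $\mathcal C'_{i,\sigma}$ be the set of words of $\mathcal C'$ with symbol $\sigma$ at coordinate $i$. Consider $I\subseteq\{i+1,\dots,m\}$. If some $\mathcal C'_{i,\sigma}$ with $\sigma\in G$ shatters $I$, then so does $\mathcal C'$. If all of them do, then $\mathcal C'$ also shatters $I\cup\{i\}$. Hence
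$$\sum_{\sigma\in G}\mathrm{sh}_{i+1}(\mathcal C'_{i,\sigma})\le\big(|G|-\tfrac12\big)\,\mathrm{sh}_i(\mathcal C').$$
The smallest summand is therefore at most $(1-\frac1{2r})\,\mathrm{sh}_i(\mathcal C')$.

Scan a word $w\in\mathcal C$ from left to right, starting with $\mathcal C'=\mathcal C$. At coordinate $i$, *ban* the symbol $\sigma_i\in G$ with the smallest summand, breaking ties in a fixed order. If $w_i=\sigma_i$, declare $i$ exceptional and replace $\mathcal C'$ by $\mathcal C'_{i,\sigma_i}$. Otherwise leave $\mathcal C'$ unchanged.

The count never increases. It stays at least $1$, because $w$ remains in $\mathcal C'$. So there are at most $2rk\log(m+1)$ exceptional coordinates. Moreover, the set of exceptional coordinates determines every banned symbol.

Run this scan for each $G\in\mathfrak F$. Let $S_i=\Sigma$ if $i$ is exceptional for some $G$. Otherwise let $S_i$ be $\Sigma$ with the banned symbols removed. This box contains $w$ and has the required sides. It is determined by the exceptional sets, for which there are at most $(m+1)^E$ choices. ∎

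Given $\gamma,\zeta\in(0,1]$, compactness provides a finite set $\Theta_0\subseteq\Theta$ and a Borel rounding map $\varphi:\Theta\to\Theta_0$ such that, for all $\theta$ and $a$,
$$\mathrm{dist}(\theta,\varphi\theta)\le\gamma,\qquad\|Q_\theta-Q_{\varphi\theta}\|_1\le\frac{\gamma\zeta}4,\qquad|g(a,\theta)-g(a,\varphi\theta)|\le\frac\zeta4.\tag{5}$$
Fix $s>0$ and $a\ne b$, and write $\tau=\tau_{ab}$. Call $G\subseteq\Theta_0^2$ *dangerous* if it supports a distribution whose marginals $\nu,\nu'$ satisfy (1). By Carathéodory's theorem, every dangerous set has a dangerous subset of size at most $J$.

**Lemma 13 (Moment condition).** *If a nonempty set $S\subseteq\Theta_0^2$ is not dangerous, there is $v\in\mathbb R^{\mathcal W}$ with $\|v\|_\infty\le2/\gamma$ such that*
$$\tau(\theta)-\tau(\theta')\le2s+2\zeta+\langle v,Q_\theta-Q_{\theta'}\rangle\quad\text{whenever }(\varphi\theta,\varphi\theta')\in S.$$

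*Proof.* The marginals of any distribution on $S$ satisfy
$$\tau(\nu)-\tau(\nu')-\tfrac2\gamma\|Q_\nu-Q_{\nu'}\|_1\le2s.$$
Indeed, if the norm exceeds $\gamma$, the left side is negative. Otherwise the second inequality in (1) fails.

The left side is the minimum of $\tau(\nu)-\tau(\nu')-\langle v,Q_\nu-Q_{\nu'}\rangle$ over $\|v\|_\infty\le2/\gamma$. By the minimax theorem, a single $v$ keeps this expression at most $2s$ at every point of $S$. By (5), undoing the rounding costs at most $2\zeta$. ∎

### B.2 Upper Bounds in Theorems 4 and 5

**Lemma 14.** *Let $k=\mathrm{cdim}(s,\gamma)<\infty$ and $B=J|\Theta_0|^{2J}$. For all $m\ge1$ and $\ell\ge1$, there is an estimator $T$ using $m$ observations with the following property. If $P_X$ is concentrated on an $(a,b)$-cell, then with probability at least $1-e^{-\ell}$,*
$$|T-\mathbb E\,\tau(h_o(X))|\le s+\zeta+\frac C\gamma\sqrt{\frac{Bk\log^2(m+1)+\ell}{m}},$$
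*where $C$ is an absolute constant.*

*Proof.* Condition on the covariates $x_1,\dots,x_m$, which lie in one cell. Take $\Sigma=\Theta_0^2$ and
$$\mathcal C=\big\{(\varphi h(x_i),\varphi h'(x_i))_{i\le m}:\ h,h'\in\mathcal H\big\}.$$
Let $\mathfrak F$ consist of the dangerous sets of size at most $J$, so that $|\mathfrak F|\le|\Theta_0|^{2J}$. If $\mathcal C$ were to $G$-shatter $k+1$ coordinates for some $G\in\mathfrak F$, the two projections of $G$ would be $(k+1,\gamma)$-shattered. This contradicts the definition of $k$. So Lemma 12 applies and gives a family $\mathfrak B$ of boxes, with $E\le2Bk\log(m+1)$.

No non-exceptional side is dangerous. For each box, let $v_i$ be the vector that Lemma 13 gives for its $i$th side, and put $v_i=0$ on exceptional sides. Say that $h\in\mathcal H$ *passes* if, for every box,
$$\Big|\frac1m\sum_{i=1}^m\big(v_i(W_i)-\langle v_i,Q_{h(x_i)}\rangle\big)\Big|\le t:=\sqrt{\frac{8(\ell+\log(4|\mathfrak B|))}{\gamma^2m}}.$$
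The vectors depend only on the covariates. By Hoeffding's inequality and a union bound, $h_o$ passes with probability at least $1-e^{-\ell}/2$.

Write $\psi(h)=\frac1m\sum_i\tau(h(x_i))$. Suppose $h$ and $h'$ both pass, and take a box containing their word. Summing Lemma 13 over its non-exceptional sides gives
$$\psi(h)-\psi(h')\le2s+2\zeta+2t+2\min\{1,E/m\}.$$
Let $T$ be the midpoint of the infimum and supremum of $\psi$ over passing hypotheses, or $0$ if none passes. When $h_o$ passes,
$$|T-\psi(h_o)|\le s+\zeta+t+\sqrt{E/m}.$$
By Hoeffding's inequality again, $\psi(h_o)$ is within $\sqrt{2(\ell+\log4)/m}$ of its mean, except with probability $e^{-\ell}/2$. Since $\log|\mathfrak B|\le E\log(m+1)$, the claim follows. ∎

*Proof of Theorem 4(i).* Lemma 11 provides $s$ and $\gamma$. Put $\zeta=(p-s)/4$, and run Algorithm 1 at level $s+2\zeta$ with the estimators of Lemma 14. Then
$$m(r_m-s-2\zeta)\le\Big[\frac C\gamma\sqrt{m\ell}-\frac{\zeta m}2\Big]+\Big[\frac C\gamma\sqrt{mBk}\,\log(m+1)-\frac{\zeta m}2\Big].$$
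The first bracket is $\lesssim\ell/(\gamma^2\zeta)$. For $m\le n$, the second is $\lesssim Bk\log^2n/(\gamma^2\zeta)$. Theorem 1 now gives (2).

The second bracket is also bounded over all $m$ by a constant that does not depend on $n$. Regret never exceeds $5$, so taking $\delta=1/n$ gives $R_n(p)=O(\log n/n)$. ∎

*Upper bound in Theorem 5.* Apply Lemmas 11 and 14 with $\ell=1+\log m$. This gives $\limsup_m\mathrm{Err}_m\le s+\zeta$ for every $s>p^\star$ and $\zeta\in(0,1]$. ∎

### B.3 Lower Bounds in Theorems 4 and 5

Fix $n$ and a pair $\nu,\nu'$ that is confusable for $(a,b)$. Write $\tau=\tau_{ab}$. Given $k$ and $\gamma$, take points $x_1,\dots,x_k$ and hypotheses $h_\sigma$ witnessing the shattering. Some $\pi,\pi'\in\Pi$ equal $a$ and $b$, respectively, on all these points.

Let $X=x_I$ with $I$ uniform on $\{1,\dots,k\}$. Let $h_o=h_\sigma$, where $\sigma$ is drawn from $\nu^{\otimes k}$ or from $(\nu')^{\otimes k}$. Replacing $h_\sigma(x_i)$ by $\sigma_i$, in the sample law and in the rewards, changes bounded risks by $o(1)$ as $\gamma\to0$. We make this replacement.

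The indices of the $n$ sampled units and one fresh unit are distinct with probability at least $1-(n+1)^2/k$. Given distinct indices, the observed $W$'s are i.i.d. from $Q_\nu=Q_{\nu'}$, and the fresh unit's parameter is independent of them. So, up to $o(1)$ as $k\to\infty$ and $\gamma\to0$:

- the data have the same law under both priors;
- the action taken on the fresh unit has the same law under both priors, and is independent of that unit's parameter.

*Theorem 5.* Under the two priors, the average effect converges in mean to $\tau(\nu)$ and $\tau(\nu')$. Estimators may be clipped to $[-1,1]$, so each has worst-case error at least $(\tau(\nu)-\tau(\nu'))/2$. Take the supremum over confusable pairs. ∎

*Theorem 4(ii).* Choose a pair with $\Delta:=(\tau(\nu)-\tau(\nu'))/2-p>0$. Choose $c_a,c_b\in[0,1]$ with
$$c_a-c_b=\tau(\nu')+\Delta,\tag{6}$$
and give every other treatment cost $4$. Replacing such a treatment by $a$ in a played pair gains at least $1$ and loses at most $p$. We may therefore assume that only $a$ and $b$ are used.

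The net advantage of $a$ over $b$ is $u=2p+\Delta\le2$ under $\nu$, and $-\Delta$ under $\nu'$. Compare the learner with $\pi$ under $\nu$ and with $\pi'$ under $\nu'$. Give the prior $\nu'$ weight $\omega=\Delta/(2u)$. The weighted regrets of the three actions are
$$\text{play }a:\quad\omega\Delta\ge\Delta^2/4,$$
$$\text{play }b:\quad(1-\omega)u=2p+\Delta/2,$$
$$\text{abstain}:\quad\tfrac12\big(\omega\Delta+2p+\Delta/2\big)-p\ge\Delta/4.$$
Each is at least $\Delta^2/4$, since $\Delta\le1$. The costs do not depend on $n$, and $\Delta$ can be taken arbitrarily close to $p^\star-p$. ∎

### B.4 Proof of Theorem 6

*Lower bound.* Appendix B.3 did not use Assumption 1, so it covers $p<p^\star$. For $p<p^\dagger$, take a pair from the definition of $p^\dagger$ with $\tau(\theta)-\tau(\theta')>2p$. Define $\Delta$, $\omega$ and the costs as above, using the point masses at $\theta$ and $\theta'$. Draw each $\sigma_i$ independently, equal to $\theta'$ with probability $\omega$ and to $\theta$ otherwise.

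Some policy in $\Pi$ treats exactly the points with $\sigma_i=\theta$. A fresh unit's parameter is asymptotically independent of the data. The same three regrets result.

*Upper bound, step 1: boxes.* Put $\zeta=(p-p^\star-2p^\dagger)/4$. There are $k$ and $\gamma\in(0,1]$ such that:

- (a) $\mathrm{cdim}(p^\star+\zeta,\gamma)\le k$;
- (b) if $\mathcal H$ realizes $\{\theta,\theta'\}^{k+1}$ to within $\gamma$ on $k+1$ points shattered by $\Pi$, then $|\tau(\theta)-\tau(\theta')|\le2p^\dagger+2\zeta$.

Property (a) follows from Lemma 11. If (b) failed as $k\to\infty$ and $\gamma\to0$, a limit point of the offending pairs would contradict the definition of $p^\dagger$.

Take $\Theta_0$ as in (5) and $\Sigma=(\Theta_0\times\{0,1\})^2$. Given a list $x_1,\dots,x_n$, let $\mathcal C$ consist of the words
$$\big(\varphi h(x_i),\pi(x_i),\varphi h'(x_i),\pi'(x_i)\big)_{i\le n},\qquad h,h'\in\mathcal H,\quad\pi,\pi'\in\Pi.$$
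Let $\mathfrak F$ consist of all nonempty $G\subseteq\Sigma$ for which $\mathcal C$ $G$-shatters no $k+1$ coordinates. Lemma 12 gives $\exp(O(\log^2n))$ boxes, each with $O(\log n)$ exceptional sides. For every other side $S$, the class $\mathcal C$ $S$-shatters some $k+1$ coordinates.

*Step 2: moment conditions.* Define
$$\Phi(\theta,a,\theta',a')=\tfrac12(\tau(\theta)-\tau(\theta'))(a-a')-p|a-a'|\le1.$$
We claim that each non-exceptional side $S$ has a vector $v$, with $\|v\|_\infty\le4/\gamma$, such that
$$\Phi(\theta,a,\theta',a')\le\langle v,Q_\theta-Q_{\theta'}\rangle-\zeta\,\mathbf 1\{v\ne0\}\quad\text{whenever }(\varphi\theta,a,\varphi\theta',a')\in S.\tag{7}$$

If $a=a'$ throughout $S$, take $v=0$.

If $(a,a')$ is constant on $S$ and $a\ne a'$, the $k+1$ points lie in one cell. By (a), the projection of $S$ to $\Theta_0^2$ is not dangerous at level $p^\star+\zeta$. Half of the vector from Lemma 13 then satisfies (7).

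In the remaining case, one of $a,a'$ takes both values on $S$. So $\Pi$ shatters the $k+1$ points, and in particular they lie in one cell. Let $F,F'$ be the two projections of $S$ to $\Theta_0$. By (b), $\tau$ varies by at most $2p^\dagger+2\zeta$ on each. Consider the convex hulls of $\{Q_\theta:\theta\in F\}$ and $\{Q_\theta:\theta\in F'\}$.

- Suppose their $\|\cdot\|_1$-distance is at most $\gamma$. Then (a) and (5) give $|\tau(\theta)-\tau(\theta')|\le2p^\star+4p^\dagger+7\zeta\le2p$. Take $v=0$.
- Otherwise, separation gives $v_0$ with $\|v_0\|_\infty\le1$ and $\langle v_0,Q_\theta-Q_{\theta'}\rangle\ge\gamma$ on $F\times F'$. Before rounding, this quantity is at least $\gamma/2$. Take $v=4v_0/\gamma$.

This proves (7). Put $v=0$ on exceptional sides.

*Step 3: the learner.* Let $N=n/2$, and call the first $N$ sampled units *labeled*. To act on a new covariate, insert it at a uniformly random position among the covariates of $N-1$ other sampled units. Call these $N$ points *unlabeled*. Pair the $j$th labeled point with the $j$th unlabeled point, order each pair at random, and build the boxes for the resulting list. Given this list, the labeled member of each pair is uniform, independently across pairs.

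For a box with vectors $v_i$, let $z$ count the indices with $v_i\ne0$, and let $z'$ count the unlabeled ones among them. Define
$$L(h)=\sum_{i\text{ labeled}}v_i(W_i)-\sum_{i\text{ unlabeled}}\langle v_i,Q_{h(x_i)}\rangle.$$
Both $L(h_o)$ and $z'-z/2$ are sums over pairs of independent, bounded, centered terms, of which at most $z$ are not identically zero. So for a constant $C_1$ not depending on $n$, with probability at least $1-1/n$, both are at most $t:=C_1\sqrt z\log n$ in absolute value, for every box. We work on this event.

Let $\mathcal V$ be the set of $h$ with $|L(h)|\le t$ for every box, so that $h_o\in\mathcal V$. For $h,h'\in\mathcal V$ and $\pi,\pi'\in\Pi$, sum (7) over a box containing their word:
$$\sum_{i\text{ unlabeled}}\Phi\big(h(x_i),\pi(x_i),h'(x_i),\pi'(x_i)\big)\le O(\log n)+3t-\frac{\zeta z}2\le O(\log^2n).\tag{8}$$

The learner chooses randomized actions on the unlabeled points to minimize the supremum of their total regret over $(h,\pi)\in\mathcal V\times\Pi$. By the minimax theorem, it suffices to bound the Bayes regret under each finitely supported prior on $\mathcal V\times\Pi$. Against such a prior, play the pair of actions chosen by two independent draws from it. The costs cancel in expectation. By symmetry, the Bayes regret equals the mean of the left side of (8) over two independent draws. Hence the total regret is $O(\log^2n)$.

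The new covariate's position among the unlabeled points is uniform and independent of this computation. Its expected regret against any fixed $\pi\in\Pi$ is therefore $O(\log^2n/n)$. The failure event adds at most $5/n$. ∎

## C Missing Proofs from Section 4

Write $e_1=e$, $e_0=1-e$ and $\tau=\tau_{10}$.

### C.1 Proof of Theorem 8

*Sufficiency.* Let $\gamma=\kappa p/6$. Suppose $\nu,\nu'$ have $(k,\gamma)$-shattered supports with $k>\mathrm{fat}(\gamma)$, and that $\|Q_\nu-Q_{\nu'}\|_1\le\gamma$.

If $e$ and $g_a$ both varied by at least $4\gamma$ on the support of $\nu$, then $\mathcal E$ and $\mathcal G_a$ would both $\gamma$-shatter the $k$ points. So one of them varies by less, and $|\mathrm{Cov}_\nu(e_a,g_a)|\le\gamma$. Consequently,
$$|g(a,\nu)-Q_\nu(Y=1\mid D=a)|\le\gamma/\kappa.$$
The same holds for $\nu'$. Summed over $a$, the conditional probabilities under $Q_\nu$ and $Q_{\nu'}$ differ by at most $\gamma/\kappa$. Thus $|\tau(\nu)-\tau(\nu')|\le5\gamma/\kappa<p$, which proves
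$$\mathrm{cdim}(p/2,\kappa p/6)\le\mathrm{fat}(\kappa p/6).$$
If the right side is finite for all $p$, then $p^\star=0$. The regret bound follows from (2), because $J=6$ and (5) can be met with $|\Theta_0|\lesssim(\kappa p^2)^{-3}$.

*Necessity.* Suppose that $\mathcal E$ and $\mathcal G_1$ both $\eta$-shatter arbitrarily large common sets. The case of $\mathcal G_0$ is symmetric.

We first prove a claim. Fix $k$ and $\gamma\le\eta$. If a class $\eta$-shatters $m$ points and $m$ is large enough, then on some $k+1$ of these points it realizes, to within $\gamma$, every pattern in two values that are at least $\eta$ apart.

To see this, round the $2^m$ shattering functions to a grid of spacing $\gamma$. If the claim failed, Lemma 12 would apply with $\mathfrak F$ the family of pairs of grid values at least $\eta$ apart. Within one box, the functions then have the same sign at each non-exceptional coordinate. Hence $2^m\le(m+1)^E\,2^E$ with $E=O(\log m)$, which is false for large $m$.

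Apply the claim to $\mathcal E$, and then to $\mathcal G_1$ on the resulting points. By pigeonhole, pass to a subset on which one fixed member of $\mathcal G_0$ is nearly constant. Let $k\to\infty$ and $\gamma\to0$ along a subsequence on which all the values converge. Since $\mathcal H$ is a product, we obtain a set
$$F=\{u,u'\}\times\{w\}\times\{y,y'\},\qquad u\ne u',\quad y\ne y',$$
such that the pair $F,F$ is $(k,\gamma)$-shattered for all $k$ and $\gamma$.

For $\nu$ on $F$, the law $Q_\nu$ depends only on the means of $e$ and $eg_1$. The functions $1,e,eg_1,g_1$ are linearly independent on $F$. We can therefore perturb the uniform distribution on $F$ so as to change the mean of $g_1$ while fixing $Q_\nu$. Hence $p^\star>0$.

The three listed equivalences follow from Theorems 4 and 5 and Corollary 7. ∎

*The remark in Section 4.1.* Let $\kappa=1/4$, and let $\mathcal X$ be a disjoint union of finite blocks of sizes $k_j$. On block $j$, let $e$ and $g_1$ be arbitrary within $2\gamma_j$ of $1/2$, where $\gamma_j=2^{-j-3}$. Let $g_0=1/2$. Then $\mathrm{fat}(\eta)<\infty$ for every $\eta>0$.

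For a uniform sign $\sigma$, consider the two laws of
$$(e,g_1)=\big(\tfrac12+\gamma_j\sigma,\ \ \tfrac12\pm(2\gamma_j^2-\gamma_j\sigma)\big).$$
They have the same observed mixture, and their effects are $\pm2\gamma_j^2$. The argument of Appendix B.3, with zero cost and equal prior weights, gives $R_n(0)\ge\gamma_j^2-O(n^2/k_j)$. Letting $k_j$ grow quickly makes the convergence arbitrarily slow.

### C.2 Proof of Proposition 9

By (6), zero cost suffices if there are confusable pairs with $\tau(\nu)-\tau(\nu')=2p^\star$ for which $\tau(\nu')$ takes every value in $[-p^\star,0]$.

(a) Since $e_a\le1-\kappa$,
$$\frac{Q_\nu(D=a,Y=1)}{1-\kappa}\le g(a,\nu)\le1-\frac{Q_\nu(D=a,Y=0)}{1-\kappa}.$$
The widths of these two intervals sum to $1-\vartheta$, where $\vartheta=\kappa/(1-\kappa)$. Hence $2p^\star\le1-\vartheta$.

For $t\in[0,1-\vartheta]$, define the following measures in coordinates $(e,g_0,g_1)$:
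$$\nu=\mathrm{Unif}\{(1-\kappa,0,t),\ (\kappa,\vartheta,1)\},\qquad\nu'=\mathrm{Unif}\{(1-\kappa,1,t+\vartheta),\ (\kappa,0,0)\}.$$
Both give
$$Q(D=1)=\tfrac12,\qquad Q(D=1,Y=1)=\tfrac{(1-\kappa)t+\kappa}2,\qquad Q(D=0,Y=1)=\tfrac\kappa2.$$
Since $\mathcal H$ is unrestricted, they are confusable. Their effects are $(t\pm(1-\vartheta))/2$, as required.

(b) Let $m_a$ and $\tilde m_a$ be the conditional means of $Y(a)$ given $D=a$ and given $D=1-a$. Take $\theta=(e,m_0,m_1,\tilde m_0,\tilde m_1)$, so that $g(a,\theta)=e_am_a+(1-e_a)\tilde m_a$. The likelihood ratio bounds define a compact set $\Theta$, and they imply
$$m_a/\Gamma\le\tilde m_a\le m_a/\Gamma+1-1/\Gamma.$$
Because the propensity is known, all atoms of a confusable pair share one value of $e$. Equality of the observed laws then forces equal means of each $m_a$. So the two effects differ by at most $(e_0+e_1)(1-1/\Gamma)=1-1/\Gamma$.

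Now fix one point $x$, and take $m_1=1-m_0=t\in[1/2,\Gamma/(1+\Gamma)]$. Both endpoints above are feasible for both arms. The resulting point masses are confusable, with effects $t(1+1/\Gamma)-1$ and $t(1+1/\Gamma)-1/\Gamma$. As $t$ varies, the first ranges over $[-p^\star,0]$. ∎

### C.3 Proof of Corollary 10

Let $\pi^B\in\Pi$ be Bayes optimal, and let $R=V(\pi^B)-V(\mu)$ be the ordinary regret. For every $t>0$,
$$\rho(\pi^B,\mu)\le R/t+P(\mathrm{gap}(X)<t).$$
By the triangle inequality,
$$R=\mathrm{Reg}^{(p)}(\tilde\pi)+p\rho(\mu,\mu)\le\mathrm{Reg}^{(p)}(\tilde\pi)+2p\rho(\pi^B,\mu).$$
Taking $t=4p$ and rearranging gives
$$R\le2\,\mathrm{Reg}^{(p)}(\tilde\pi)+4p\,P(\mathrm{gap}(X)<4p).$$
Apply Corollary 2 with $p=\min\{1,t_0/4\}$ for part (a), and with $p=\min\{1,(\ell/n)^{1/(\alpha+1/\beta)}\}$ for part (b). ∎
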